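# Lower Bounds for Exact Sensitivity Analysis without Constant Rank, and an Exponential Gap between Linear and Semidefinite Lifts of Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under constant rank and the usual stability conditions, the solution of a parametric NLP is piecewise differentiable, and small linear and quadratic programs give its directional derivatives. This article shows that, without constant rank, the first conclusion can hold while the second fails exponentially. An explicit strongly convex NLP is constructed with two parameters, $O(n)$ variables and constraints, a Slater point and a locally piecewise differentiable solution. Every exact method that obtains all of its directional derivatives at the origin from arithmetic, LPs and QPs has size $2^{\Omega(n)}$, even if arbitrary real constants are precomputed. Exponential bounds follow for regular reformulations, abs-factorable formulas and ReLU networks with real weights. The same construction gives polygons with semidefinite lifts of size $4n+12$ whose exact linear lifts need $\Omega(2^{n/2}/n)$ inequalities. This answers the question of whether the positive semidefinite and nonnegative ranks of a polytope can be exponentially far apart. These polygons have irrational vertices; an exponential gap is also proved for rational polygons, with no bound on bit length.

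*Keywords:* Sensitivity analysis, Parametric optimization, Generalized derivatives, Extension complexity, Positive semidefinite rank, ReLU networks.
*2020 MSC:* 90C31, 90C22, 52B05, 68Q17

## 1. Introduction

The subject of this article is the parametric nonlinear program (NLP)

$$
\min_{\mathbf x\in\mathbb R^{n_x}} f(\mathbf p,\mathbf x)\quad\text{s.t.}\quad \mathbf g(\mathbf p,\mathbf x)\le\mathbf 0,\quad \mathbf h(\mathbf p,\mathbf x)=\mathbf 0, \tag{1}
$$

with $C^2$ data, Lagrangian $L$, and a KKT point $\mathbf x^0$ at a reference parameter $\mathbf p^0$. The question is how far linear programs (LPs) and quadratic programs (QPs) can go in describing its local solution $\widetilde{\mathbf x}(\mathbf p)$ to first order.

In the setting of Fiacco and McCormick [1], one linear system gives the Jacobian of $\widetilde{\mathbf x}$. Ralph and Dempe [2] allowed active set changes and nonunique multipliers under three conditions:

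- The Mangasarian–Fromovitz constraint qualification (MFCQ).
- The constant rank constraint qualification (CRCQ): each subfamily of the active constraint gradients has constant rank near $(\mathbf p^0,\mathbf x^0)$.
- The general strong second-order sufficient condition (GSSOSC): for every multiplier $(\boldsymbol\mu,\boldsymbol\lambda)$, the matrix $\nabla^2_{\mathbf{xx}}L$ is positive definite on the common null space of $\mathbf{J_x h}$ and the rows $\mathbf{J_x}g_i$ with $\mu_i>0$.

**Theorem 1.1** (Ralph and Dempe [2]). Let MFCQ, CRCQ and GSSOSC hold at $(\mathbf p^0,\mathbf x^0)$. Then $\widetilde{\mathbf x}$ is piecewise differentiable ($PC^1$) near $\mathbf p^0$. Given $\mathbf d$, let $(\boldsymbol\mu,\boldsymbol\lambda)$ maximize $\boldsymbol\mu^{\mathrm T}\mathbf{J_p g}\,\mathbf d+\boldsymbol\lambda^{\mathrm T}\mathbf{J_p h}\,\mathbf d$ over the polytope of multipliers. Then $\widetilde{\mathbf x}'(\mathbf p^0;\mathbf d)$ is the unique solution of

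$$
\begin{aligned}
\min_{\mathbf z}\quad&0.5\,\mathbf z^{\mathrm T}\nabla^2_{\mathbf{xx}}L\,\mathbf z+\mathbf z^{\mathrm T}\nabla^2_{\mathbf{xp}}L\,\mathbf d,\\
\text{s.t.}\quad&\mathbf{J_x}g_i\,\mathbf z+\mathbf{J_p}g_i\,\mathbf d\le0\quad\text{for active }i,\text{ with equality if }\mu_i>0,\\
&\mathbf{J_x h}\,\mathbf z+\mathbf{J_p h}\,\mathbf d=\mathbf 0.
\end{aligned}\tag{2}
$$

Stechlinski, Jäschke and Barton [3] differentiated (2) repeatedly, assuming linearly independent active gradients. Their sequence of QPs yields lexicographic derivatives [4, 5] of the solution. They proposed extending the method to nonunique multipliers and to other classes of mathematical programs. Without CRCQ, directional derivatives still exist [6], but they need not be piecewise linear.

**Example 1.2.** The program

$$
\min_{y,\alpha}\ \alpha+(y-p_2)^2\quad\text{s.t.}\quad \tfrac14(p_1+p_2)^2\le\alpha,\quad y^2+\tfrac14(p_1-p_2)^2\le\alpha
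$$

satisfies MFCQ and GSSOSC at the origin, but not CRCQ. Eliminating $\alpha$ leaves the minimization of $\max(0,y^2-p_1p_2)+(y-p_2)^2$. On the cone $0\le p_1\le p_2\le2p_1$, the minimizer is $\widetilde y(\mathbf p)=\sqrt{p_1p_2}$.

One might expect such curvature to be the only obstruction. The directional derivative of a $PC^1$ solution is piecewise linear, and every continuous piecewise linear map can be recovered from some parametric LP [7]. This article shows that the required size can be exponential. The results concern exact representations, with arbitrary real coefficients allowed.

1. There is a strongly convex NLP with $O(n)$ variables and constraints that satisfies MFCQ and GSSOSC and has a $PC^1$ solution near $\mathbf p^0$, but whose directional derivatives admit no scheme of LPs and QPs of subexponential size (Theorems 3.3 and 3.4).
2. One component of this solution can be evaluated with $O(n)$ arithmetic and max operations and one square root. Yet its regular reformulations, its abs-factorable formulas [8] and its ReLU networks of any depth all have size $2^{\Omega(n)}$ (Corollary 3.5).
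3. There are polygons described by $4n+10$ linear inequalities and one $2\times2$ semidefinite constraint whose linear lifts need $\Omega(2^{n/2}/n)$ inequalities. A variant has rational vertices of unrestricted bit length. The cone over any compact convex semialgebraic planar set other than a polygon gives a similar gap (Theorem 3.7).
4. Adding one exponential cone constraint gives polygons whose semidefinite lifts all have size $2^{\Omega(n)}$ (Theorem 3.8).

The third result addresses a problem posed in the survey [9, Section 9]: to find polytopes with a large, for instance exponential, gap between positive semidefinite rank and nonnegative rank. The largest earlier gap for polytopes known to the author is polynomial [10]. Larger gaps are known for matrices that are not slack matrices of polytopes [11]. Polygons with generic coordinates need large linear lifts [12], but they need large semidefinite lifts too. The task here is to build polygons that behave generically for linear lifts and still have a short conic description.

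Hertrich and Sering [13] and Hertrich and Loho [14] asked whether an efficiently evaluable piecewise linear function can require superpolynomial ReLU networks. The latter authors also asked for lower bounds on virtual extension complexity. Exponential network size is now known to be necessary for some families of matroids [15]. In the other direction, efficiently evaluable functions with short integer coefficients have polynomial-size networks; see [16] and the work discussed there. The bounds below are explicit and unconditional, and they apply to both measures. They show that some arithmetic hypothesis in the positive results is necessary when evaluation may use a square root.

Three ingredients are borrowed. The dimension count in Lemma 2.1 is the method of Shoup and Smolensky [17], which Lokam [18] applied to square roots of primes. Repeated folding is a standard source of exponentially many linear pieces [19, 20]. The persistence of an LP solution under a small nonlinear perturbation goes back to Mangasarian and Meyer [21]. The new step is a polyhedral system that steers the argument of a single nonlinear constraint along $2^n$ different rays, returning to the origin between them.

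## 2. Background: Generalized Derivatives, Lifts and Towers

Let $\mathbf f$ be $PC^1$ near $\mathbf p^0$ and let $\mathbf M=[\mathbf m_{(1)}\cdots\mathbf m_{(k)}]$. Put $\mathbf f^{(0)}=\mathbf f'(\mathbf p^0;\cdot)$ and $\mathbf f^{(j)}=[\mathbf f^{(j-1)}]'(\mathbf m_{(j)};\cdot)$. The *lexicographic directional (LD-)derivative* $\mathbf f'(\mathbf p^0;\mathbf M)$ has columns $\mathbf f^{(j-1)}(\mathbf m_{(j)})$ [5]. Its first column is a directional derivative, so lower bounds for directional derivatives also apply to LD-derivatives.

A *linear lift* of a polytope $P$ is a polyhedron with $P$ as an affine image. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear lift; equations are free. A *semidefinite lift of size $r$* is an affine section of the cone of positive semidefinite $r\times r$ matrices with $P$ as an affine image. The least sizes of these two kinds of lifts are the nonnegative rank and the positive semidefinite rank of the slack matrix of $P$ [22, 9]. The *virtual extension complexity* [14] is

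$$
\operatorname{vxc}(P):=\min\{\operatorname{xc}(P_1)+\operatorname{xc}(P_2):\ P_1,P_2\text{ polytopes},\ P+P_1=P_2\}.
$$

Taking $P_1=\{\mathbf 0\}$ shows that $\operatorname{vxc}(P)\le\operatorname{xc}(P)$.

Let $\mathbb F$ be a subfield of $\mathbb R$. Real numbers $\tau_1,\dots,\tau_\rho$ are called a *tower over $\mathbb F$* if $\tau_i\notin\mathbb F(\tau_1,\dots,\tau_{i-1})$ for every $i$. All logarithms are to base 2.

**Lemma 2.1.** Let $\tau_1,\dots,\tau_\rho$ be a tower over $\mathbb F$ and let $\boldsymbol\omega\in\mathbb R^s$. Suppose that $\tau_i=A_i(\boldsymbol\omega)/B_i(\boldsymbol\omega)$ for polynomials $A_i,B_i$ over $\mathbb F$ of degree at most $\delta$, with $B_i(\boldsymbol\omega)\ne0$. Then

$$
2^\rho\le(\rho\delta+1)^s. \tag{3}
$$

If also $\rho\ge2$ and $\delta\le s$, then

$$
s\ge\frac{\rho}{2\log\rho}. \tag{4}
$$

*Proof.* The numbers $1,\tau_i$ are linearly independent over $\mathbb F(\tau_1,\dots,\tau_{i-1})$. By induction, the $2^\rho$ products $\prod_{i\in S}\tau_i$, for $S\subset\{1,\dots,\rho\}$, are linearly independent over $\mathbb F$. Multiplying them by $\prod_iB_i(\boldsymbol\omega)$ turns each into the value at $\boldsymbol\omega$ of a polynomial over $\mathbb F$ of degree at most $\rho\delta$. Such values lie in the span of at most $(\rho\delta+1)^s$ monomials in $\boldsymbol\omega$, which proves (3).

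If $s\ge\rho$, then (4) is immediate. Otherwise $\delta\le\rho-1$, so $\rho\delta+1\le\rho^2$, and (4) follows from (3). □

Throughout the article, $n\ge2$ and $N:=2^n$. For $\boldsymbol\beta\in\{0,1\}^n$, let

$$
R_{\boldsymbol\beta}:=1+\sum_{j=1}^n2^{-j}\beta_j.
$$

These numbers run through $1+k/N$ for $k=0,\dots,N-1$.

**Example 2.2.** Let $\rho_n$ be the number of odd primes below $2N$. For each such prime $\ell$, the number $\ell/2^{\lfloor\log\ell\rfloor}$ is one of the $R_{\boldsymbol\beta}$. The square root of a prime does not lie in the field generated by the square roots of other primes [23]. Hence $\rho_n$ of the numbers $\sqrt{R_{\boldsymbol\beta}}$ form a tower over $\mathbb Q$.

Every prime power dividing $\binom{2N}{N}$ is at most $2N$, and $\binom{2N}{N}\ge2^N$. So there are at least $N/(n+1)$ primes below $2N$, and

$$
\frac{2^n}{n+1}-1\le\rho_n\le2^n-1. \tag{5}
$$

## 3. Main Results

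All of the constructions use one polyhedral system. Let $m:=2n+3$ and write

$$
\boldsymbol\xi=(a_1,a_2,z_1,\dots,z_{n+1},w_1,\dots,w_n)\in\mathbb R^m.
$$

The following symbols abbreviate linear forms in $\boldsymbol\xi$:

$$
z_0:=a_1,\qquad t:=a_1+a_2,\qquad u:=t-z_{n+1},\qquad v:=u+\sum_{j=1}^n2^{-j}w_j.
$$

For $\mathbf p\in\mathbb R^2$, let $\Xi(\mathbf p)$ be the polyhedron defined by

$$
\begin{aligned}
a_i&\ge\max(p_i,\,-p_i),&&i=1,2,\\
z_j&\ge\max(2z_{j-1}-t,\ t-2z_{j-1}),&&j=1,\dots,n+1,\\
w_j&\ge\max\big(0,\ u-N(z_j+2z_{j-1}-t)\big),&&j=1,\dots,n.
\end{aligned}\tag{6}
$$

These are $4n+6$ linear inequalities in $(\mathbf p,\boldsymbol\xi)$. Each right-hand side involves only $\mathbf p$ and earlier coordinates of $\boldsymbol\xi$. Imposing equality in every line of (6) therefore determines a point $\boldsymbol\xi^*(\mathbf p)$, which is continuous, piecewise linear and positively homogeneous in $\mathbf p$. Stars denote values at this point. Finally, define $\mathbf c\in\mathbb Z^m$ by $c_j:=(4N+1)^{m-j}$.

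**Lemma 3.1.**

(i) The plane is covered by finitely many rational polyhedral cones, on each of which $\boldsymbol\xi^*$ is linear, $u^*\ge0$, and $\mathbf w^*=u^*\boldsymbol\beta$ for a fixed $\boldsymbol\beta\in\{0,1\}^n$.

(ii) For each $\boldsymbol\beta\in\{0,1\}^n$ there is a rational $\sigma_{\boldsymbol\beta}\in(0,1)$ such that, for $\mathbf p=(\sigma,1-\sigma)$ and $\sigma$ near $\sigma_{\boldsymbol\beta}$,

$$
u^*=1-2N|\sigma-\sigma_{\boldsymbol\beta}|,\qquad\mathbf w^*=u^*\boldsymbol\beta.
$$

(iii) For all $\mathbf p$ and all $\boldsymbol\xi\in\Xi(\mathbf p)$,

$$
\mathbf c^{\mathrm T}\boldsymbol\xi\ge\mathbf c^{\mathrm T}\boldsymbol\xi^*(\mathbf p)+\|\boldsymbol\xi-\boldsymbol\xi^*(\mathbf p)\|_1. \tag{7}
$$

*Proof.* Stars are omitted in the proofs of (i) and (ii).

(i) The map $z\mapsto|2z-t|$ sends $[0,t]$ into itself, is 2-Lipschitz, and sends both $0$ and $t$ to $t$. Since $z_0\in[0,t]$, every $z_j$ lies in $[0,t]$, and $u\ge0$. Comparing the orbit of $z_j$ with the orbit of $0$ gives

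$$
u=t-z_{n+1}\le2^{n+1-j}z_j\le Nz_j,\qquad j=1,\dots,n.
$$

Prescribe weak signs for $p_1$, $p_2$ and, successively, for $2z_{j-1}-t$ with $j=1,\dots,n+1$. Each choice defines a rational polyhedral cone on which the $a_i$ and $z_j$ are linear. Let $j\le n$. If $2z_{j-1}-t\le0$ was prescribed, then $z_j+2z_{j-1}-t=0$, so $w_j=u$; set $\beta_j=1$. Otherwise $z_j+2z_{j-1}-t=2z_j$, so $w_j=\max(0,u-2Nz_j)=0$; set $\beta_j=0$.

(ii) Here $t=1$ and $z_0=\sigma$. Start from $z_n=1/2$ and work backwards, with $z_{j-1}=(1-z_j)/2$ if $\beta_j=1$ and $z_{j-1}=(1+z_j)/2$ otherwise. All these numbers are rational and lie in $(0,1)$. Let $\sigma_{\boldsymbol\beta}$ be the resulting $z_0$. The signs corresponding to $\boldsymbol\beta$ hold strictly at $\sigma_{\boldsymbol\beta}$, and hence nearby. There $z_n=1/2\pm N(\sigma-\sigma_{\boldsymbol\beta})$, which gives the formula for $u$.

(iii) Let $\boldsymbol\Delta=\boldsymbol\xi-\boldsymbol\xi^*(\mathbf p)$. Every coefficient on the right of (6) has absolute value at most $2N$. Thus $\Delta_j\ge-2N\sum_{i<j}|\Delta_i|$, and consequently

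$$
\Delta_j\ge|\Delta_j|-4N\sum_{i<j}|\Delta_i|.
$$

Multiply by $c_j$ and sum over $j$. Since $c_i-4N\sum_{j>i}c_j=1$ for every $i$, the result is (7). □

Define

$$
\varphi_n(\mathbf p):=\sqrt{u^*(\mathbf p)\,v^*(\mathbf p)}.
$$

On each cone of Lemma 3.1(i), $v^*=R_{\boldsymbol\beta}u^*$, so $\varphi_n=\sqrt{R_{\boldsymbol\beta}}\,u^*$. Hence $\varphi_n$ is continuous, positively homogeneous and *piecewise linear*. At the rational directions $\mathbf d_{\boldsymbol\beta}:=(\sigma_{\boldsymbol\beta},1-\sigma_{\boldsymbol\beta})$,

$$
\varphi_n(\mathbf d_{\boldsymbol\beta})=\sqrt{R_{\boldsymbol\beta}}. \tag{8}
$$

**Example 3.2.** For $n=2$, the graph of $\sigma\mapsto\varphi_2(\sigma,1-\sigma)$ on $[0,1]$ consists of four triangular teeth. Their peaks are at $1/8$, $3/8$, $5/8$ and $7/8$, with heights $\sqrt{3/2}$, $\sqrt{7/4}$, $\sqrt{5/4}$ and $1$. The first three heights form the tower of Example 2.2.

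The system (6) is now coupled with Example 1.2. Let $q_0:=\frac14(u+v)^2$ and $q_1:=y^2+\frac14(u-v)^2$, and consider

$$
\begin{aligned}
\min_{(\boldsymbol\xi,y,\alpha)\in\mathbb R^{2n+5}}\quad&\mathbf c^{\mathrm T}\boldsymbol\xi+\alpha+\alpha^2+(y-v)^2+\|\boldsymbol\xi\|_2^2,\\
\text{s.t.}\quad&\boldsymbol\xi\in\Xi(\mathbf p),\qquad q_0\le\alpha,\qquad q_1\le\alpha.
\end{aligned}\tag{9}
$$

This NLP has $4n+6$ linear constraints and two convex quadratic constraints. Its coefficients are rationals with $O(n^2)$ bits.

**Theorem 3.3.** For every $\mathbf p$, the NLP (9) has a unique solution, at which MFCQ and GSSOSC hold. For $\mathbf p$ near $\mathbf 0$, this solution is

$$
(\widetilde{\boldsymbol\xi},\widetilde y,\widetilde\alpha)(\mathbf p)=\big(\boldsymbol\xi^*(\mathbf p),\ \varphi_n(\mathbf p),\ \tfrac14(u^*+v^*)^2\big).
$$

In particular, the solution is $PC^1$ near $\mathbf 0$, and $\widetilde y'(\mathbf 0;\mathbf d)=\varphi_n(\mathbf d)$ for all $\mathbf d$.

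*Proof.* The objective has a positive definite Hessian and the constraints are convex. A Slater point is found by taking the coordinates of $\boldsymbol\xi$ successively large, and then $\alpha$ large. This proves the first assertion.

For fixed $(\boldsymbol\xi,y)$, the optimal $\alpha$ is $A:=\max(q_0,q_1)\ge0$. It remains to minimize $\mathbf c^{\mathrm T}\boldsymbol\xi+G(\boldsymbol\xi,y)$ over $\Xi(\mathbf p)\times\mathbb R$, where

$$
G:=A+A^2+(y-v)^2+\|\boldsymbol\xi\|_2^2
$$

is convex. Put $y^*:=\varphi_n(\mathbf p)$. Since $q_1-q_0=y^2-uv$, the two quadratics have a common value $A^*$ at $(\boldsymbol\xi^*,y^*)$. Thus, for each $\theta\in[0,1]$, the vector

$$
(1+2A^*)\big((1-\theta)\nabla q_0+\theta\nabla q_1\big)+\nabla\big[(y-v)^2+\|\boldsymbol\xi\|_2^2\big] \tag{10}
$$

is a subgradient of $G$ at that point. Its $y$-component is $2\theta(1+2A^*)y^*+2(y^*-v^*)$.

If $u^*=0$, then $y^*=v^*=0$ and this component vanishes. Otherwise $0<y^*\le v^*\le2y^*$, and it vanishes for

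$$
\theta=\frac{v^*-y^*}{(1+2A^*)y^*}\in[0,1].
$$

The $\boldsymbol\xi$-component of (10) tends to zero as $\mathbf p\to\mathbf 0$, uniformly in $\theta$. For small $\mathbf p$ its maximum norm is at most 1, so

$$
G(\boldsymbol\xi,y)\ge G(\boldsymbol\xi^*,y^*)-\|\boldsymbol\xi-\boldsymbol\xi^*\|_1\qquad\text{for all }(\boldsymbol\xi,y).
$$

Adding (7) shows that $(\boldsymbol\xi^*,y^*)$ is optimal. The last assertion follows from the formula for the solution. □

The lower bound is proved for a broad class of methods. A *QP scheme of type $(s,T,\nu)$*, with $\nu\ge1$, consists of $s$ fixed real numbers, called the *stored constants*, and a sequence of at most $T$ steps for each rational direction $\mathbf d$. Initially, the stored constants and all rational numbers are *available*. Each step makes further numbers available in one of two ways:

(a) It evaluates finitely many polynomials of degree at most two, with rational coefficients, at available numbers.

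(b) It solves a nonsingular linear system of order at most $\nu$ whose matrix and right-hand side have entries that are available up to sign.

The scheme *computes* a function if the value at each rational $\mathbf d$ is available after the steps for $\mathbf d$. Its *size* is $s+T+\nu$.

The steps may depend on $\mathbf d$ in any way, so comparisons and the search for an optimal active set are free. Finding an optimal vertex of an LP, or a basic KKT point of a QP, with at most $\nu$ variables and constraints in total is therefore one step of type (b).

For example, to solve (2), retain a maximal linearly independent family of the constraints active at its solution. By GSSOSC, the resulting KKT matrix is nonsingular. The sequence of QPs in [3] likewise gives a scheme of polynomial size, whose stored constants are derivatives of the data at the KKT point.

**Theorem 3.4.** If a QP scheme of type $(s,T,\nu)$ computes the directional derivative $\mathbf d\mapsto\widetilde y'(\mathbf 0;\mathbf d)$ for the NLP (9), then

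$$
s\,\big(T\log(\nu+1)+n\big)\ \ge\ \rho_n\ \ge\ \frac{2^n}{n+1}-1. \tag{11}
$$

*Proof.* Let $\boldsymbol\omega\in\mathbb R^s$ be the stored constants, and fix a rational $\mathbf d$. It is claimed that, after $j$ steps, the available numbers can be written as $A(\boldsymbol\omega)/B(\boldsymbol\omega)$ with a common denominator $B$, where $A$ and $B$ are rational polynomials of degree at most $(\nu+1)^j$.

This holds for $j=0$. Suppose the current degree bound is $\delta$. After a step of type (a), the denominator $B^2$ works, with degree bound $2\delta$. For a step of type (b), multiply the system by $B(\boldsymbol\omega)$ and apply Cramer's rule. The new numbers have the form $D_i(\boldsymbol\omega)/D(\boldsymbol\omega)$, with degrees at most $\nu\delta$. The denominator $BD$ then works, with degree bound $(\nu+1)\delta$. This proves the claim.

By Theorem 3.3, (8) and Example 2.2, the outputs for $\rho_n$ of the directions $\mathbf d_{\boldsymbol\beta}$ form a tower over $\mathbb Q$. Lemma 2.1 and (5) give

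$$
2^{\rho_n}\le\big(\rho_n(\nu+1)^T+1\big)^s\le\big(2^n(\nu+1)^T\big)^s.
$$

Taking logarithms proves (11). □

Since the stored constants are arbitrary, the argument also covers reformulations of the problem. An *abs-factorable formula with $k$ absolute values* for a function $\phi$ is a recursion

$$
\zeta_j=\psi_j(\mathbf p,|\zeta_1|,\dots,|\zeta_{j-1}|),\quad j=1,\dots,k+1,\qquad\phi=\zeta_{k+1},
$$

where the $\psi_j$ are arbitrary $C^1$ functions.

**Corollary 3.5.**

(i) Suppose that an NLP of the form (1), with $\nu$ variables and constraints in total, satisfies MFCQ, CRCQ and GSSOSC at a KKT point for $\mathbf p^0=\mathbf 0\in\mathbb R^2$. If its local solution $\widehat{\mathbf x}$ satisfies $\varphi_n(\mathbf p)=\psi(\mathbf p,\widehat{\mathbf x}(\mathbf p))$ near $\mathbf 0$ for some $C^1$ function $\psi$, then $\nu=\Omega(2^{n/3}n^{-2/3})$.

(ii) Every abs-factorable formula for $\varphi_n$ near $\mathbf 0$ has $\Omega(2^{n/2}/n)$ absolute values.

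(iii) Every feedforward ReLU network computing $\varphi_n$ exactly has $\Omega(2^n/n^2)$ weights and biases, for any depth and any real parameter values.

*Proof.* (i) Store the first and second partial derivatives of the data and the gradient of $\psi$ at the reference point. These are at most $(\nu+3)^3$ constants. By Theorem 1.1, four steps give $\varphi_n(\mathbf d)$: find an optimal vertex multiplier, form the data of (2), solve (2), and apply the gradient of $\psi$. So (11) yields

$$
(\nu+3)^3\big(4\log(\nu+1)+n\big)\ge\rho_n.
$$

Either $\nu\ge2^n$, or the second factor is at most $5n$. The bound follows in both cases.

(ii) Let $\boldsymbol\omega$ list the partial derivatives of the $\psi_j$ at the reference point. There are at most $(k+2)^2$ of them. For fixed $\mathbf d$, the directional derivative of $|\zeta_i|$ is plus or minus that of $\zeta_i$. By the chain rule, $\varphi_n(\mathbf d_{\boldsymbol\beta})$ is therefore a rational polynomial in $\boldsymbol\omega$ of degree at most $k+1$. Padding $\boldsymbol\omega$ with zeros and applying (4) gives $(k+2)^2\ge\rho_n/(2\log\rho_n)$.

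(iii) Suppose the network has $s$ parameters. Fixing its activation pattern at $\mathbf d_{\boldsymbol\beta}$ expresses the output as a rational polynomial of degree at most $s$ in these parameters. Apply (4). □

The bound in (iii) is sharp up to a factor $O(n^2)$. Indeed, $\varphi_n$ is a linear combination of $t^*$ and the functions $\max(0,\,a_1^*-it^*/(2N))$ for $0\le i<2N$, so $O(2^n)$ parameters suffice.

Passing from solutions to optimal values turns the construction into one about polygons. Let $\Phi:\mathbb R^{1+n}\to\mathbb R\cup\{+\infty\}$ be convex and positively homogeneous, with $\Phi(\mathbf 0)=0$. Call $\Phi$ *admissible* if, for each $\boldsymbol\beta\in\{0,1\}^n$, it is finite at $(1,\boldsymbol\beta)$ and has a subgradient $\boldsymbol\gamma_{\boldsymbol\beta}$ there. Finiteness near each of these points is sufficient.

Given integers $K$ and $H$, let $P(\Phi)$ be the set of $(\sigma,\eta)\in\mathbb R^2$ for which some $\boldsymbol\xi$ satisfies

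$$
\boldsymbol\xi\in\Xi(\sigma,1-\sigma),\qquad0\le\sigma\le1,\qquad\eta\le H,\qquad\Phi(u,\mathbf w)\le\eta-K\mathbf c^{\mathrm T}\boldsymbol\xi. \tag{12}
$$

Apart from the last constraint, (12) consists of $4n+9$ linear inequalities.

**Proposition 3.6.** Let $\Phi$ be admissible, let $K>K_0:=\max_{\boldsymbol\beta}\|\boldsymbol\gamma_{\boldsymbol\beta}\|_\infty$, and let $H>K\|\mathbf c\|_1+\max_{\boldsymbol\beta}|\Phi(1,\boldsymbol\beta)|$. Then $P(\Phi)$ is a polygon, and its vertices are rational if all the values $\Phi(1,\boldsymbol\beta)$ are rational. If $\rho\ge2$ of these values form a tower over some subfield of $\mathbb R$, then

$$
\operatorname{xc}(P(\Phi))\ge\operatorname{vxc}(P(\Phi))\ge\sqrt{\frac{\rho}{2\log\rho}}-2. \tag{13}
$$

*Proof.* By homogeneity, $\boldsymbol\gamma_{\boldsymbol\beta}$ is a subgradient at every point of the ray through $(1,\boldsymbol\beta)$, including the origin. By Lemma 3.1(i), $(u^*,\mathbf w^*)$ lies on one of these rays. The map $\boldsymbol\xi\mapsto(u,\mathbf w)$ does not increase the 1-norm. Therefore

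$$
\Phi(u,\mathbf w)\ge\Phi(u^*,\mathbf w^*)-K_0\|\boldsymbol\xi-\boldsymbol\xi^*\|_1.
$$

Together with (7), this shows that for every $K'\ge K_0$,

$$
F_{K'}(\sigma):=\min_{\boldsymbol\xi\in\Xi(\sigma,1-\sigma)}\big[K'\mathbf c^{\mathrm T}\boldsymbol\xi+\Phi(u,\mathbf w)\big]=K'\mathbf c^{\mathrm T}\boldsymbol\xi^*+\Phi(u^*,\mathbf w^*).
$$

The function $F_{K'}$ is convex, being a partial minimum of a jointly convex function. On each cone of Lemma 3.1(i), its last term equals $\Phi(1,\boldsymbol\beta)u^*$. So $F_{K'}$ is continuous and piecewise linear on $[0,1]$, with rational breakpoints.

For $\sigma\in[0,1]$, all coordinates of $\boldsymbol\xi^*$, and also $u^*$, lie in $[0,1]$. Hence $F_K<H$, and

$$
P(\Phi)=\{(\sigma,\eta):0\le\sigma\le1,\ F_K(\sigma)\le\eta\le H\}.
$$

This proves the first two assertions.

Next, each point $(\sigma_{\boldsymbol\beta},F_K(\sigma_{\boldsymbol\beta}))$ is a vertex. By (7), $\mathbf c^{\mathrm T}\boldsymbol\xi^*$ is the optimal value of an LP with right-hand side affine in $\sigma$, so it is convex in $\sigma$. Suppose it were affine near $\sigma_{\boldsymbol\beta}$. The average of $\boldsymbol\xi^*$ at $\sigma_{\boldsymbol\beta}\pm\varepsilon$ would then be optimal at $\sigma_{\boldsymbol\beta}$, and by (7) it would equal $\boldsymbol\xi^*(\mathbf d_{\boldsymbol\beta})$. This contradicts the formula for $u^*$ in Lemma 3.1(ii). Thus $F_K=F_{K_0}+(K-K_0)\mathbf c^{\mathrm T}\boldsymbol\xi^*$ has a kink at $\sigma_{\boldsymbol\beta}$. The height of this vertex is $\Phi(1,\boldsymbol\beta)$ plus a rational number.

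Now let $P(\Phi)+P_1=P_2$, where $P_i$ has a linear lift with $r_i$ inequalities, and put $r=r_1+r_2$. Eliminate the equations of each lift and factor out its lineality space, along which the affine map is constant because $P_i$ is bounded. Then $P_i$ is an affine image of a pointed polyhedron given by $r_i$ inequalities in at most $r_i$ variables. The inequalities and the map involve at most $(r_i+1)(r_i+2)$ real numbers. Collect the numbers for both lifts in $\boldsymbol\omega$, padded to length $(r+2)^2$.

Every vertex of $P_i$ is the image of a vertex of its lift. By Cramer's rule, its coordinates are quotients of rational polynomials in $\boldsymbol\omega$ of degree at most $r_i+1$. Maximizing a generic linear functional shows that each vertex of $P(\Phi)$ is a vertex of $P_2$ minus a vertex of $P_1$. So every $\Phi(1,\boldsymbol\beta)$ is a quotient of rational polynomials in $\boldsymbol\omega$ of degree at most $r+2$. Now (4) gives (13). □

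A *$2\times2$ block* means the constraint that a symmetric $2\times2$ matrix of linear forms be positive semidefinite. It is equivalent to a three-dimensional second-order cone constraint.

**Theorem 3.7.** In each of the following cases there is, for every $n\ge2$, a polygon $P$ that is a projection of a set of the stated kind and satisfies

$$
\operatorname{xc}(P)\ge\operatorname{vxc}(P)=\Omega(2^{n/2}/n).
$$

(i) The set is given by $4n+10$ linear inequalities and one $2\times2$ block, with explicit rational coefficients of $O(n^2)$ bits. In particular, $P$ has a semidefinite lift of size $4n+12$.

(ii) The set is given by $6n+10$ linear inequalities and $n$ blocks of size $2\times2$, with rational coefficients, and all vertices of $P$ are rational. No bound on bit length is asserted.

(iii) Let $C\subset\mathbb R^2$ be any compact convex semialgebraic set with nonempty interior that is not a polygon. The set is given by $4n+9$ linear inequalities and one constraint requiring a real linear image of the variables to lie in $\operatorname{cone}(C):=\{(\lambda,\lambda\mathbf e):\lambda\ge0,\ \mathbf e\in C\}$.

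*Proof.* (i) Let $\Phi(u,\mathbf w)=-\sqrt{uv}$ if $u,v\ge0$, and $+\infty$ otherwise. Then $\Phi(u,\mathbf w)\le\zeta$ holds exactly when some $y$ satisfies

$$
-y\le\zeta,\qquad\begin{bmatrix}u&y\\y&v\end{bmatrix}\succeq0.
$$

At $(1,\boldsymbol\beta)$, the value of $\Phi$ is $-\sqrt{R_{\boldsymbol\beta}}$, and its partial derivatives are less than 2 in absolute value. Take $K=2$ and $H=2\|\mathbf c\|_1+2$, and apply Proposition 3.6 to the tower of Example 2.2.

(ii) For $\kappa\in(1,2]$, let $-\Phi_\kappa(u,\mathbf w)$ be the maximum of $y_n$ over variables $y_j,e_j$ satisfying

$$
\begin{bmatrix}y_{j-1}&y_j\\y_j&e_j\end{bmatrix}\succeq0,\qquad e_j\le y_n,\qquad e_j\le u+w_j,\qquad j=1,\dots,n, \tag{14}
$$

where $y_0:=\kappa u$. Set $\Phi_\kappa=+\infty$ if (14) is infeasible. The constraints define a convex cone, so $\Phi_\kappa$ is convex and positively homogeneous. They imply $0\le y_j\le\max(y_{j-1},u+w_j)$, so the maximum is attained and $\Phi_\kappa(\mathbf 0)=0$.

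Within maximum-norm distance $1/2$ of any $(1,\boldsymbol\beta)$, the choice $y_j=e_j=0$ for $j\ge1$ is feasible, and $-3\le\Phi_\kappa\le0$. Hence $\Phi_\kappa$ is admissible with $K_0\le6$. Fix $K=7$ and $H=7\|\mathbf c\|_1+4$ for all $\kappa$.

At $(1,\boldsymbol\beta)$, a feasible point with $y_n>0$ has all $y_j>0$ and $e_j\le y_n^{\beta_j}$. Thus

$$
2\log y_j\le\log y_{j-1}+\beta_j\log y_n.
$$

Multiplying by $2^{j-1}$ and summing gives $\ell\log y_n\le\log\kappa$, where $\ell:=N-\sum_j2^{j-1}\beta_j$. Equality is attained by taking $e_j=\kappa^{\beta_j/\ell}$ and $y_j=\sqrt{y_{j-1}e_j}$. This choice is feasible because $y_n=\kappa^{1/\ell}\in[1,2]$. Therefore

$$
\Phi_\kappa(1,\boldsymbol\beta)=-\kappa^{1/\ell},
$$

and $\ell$ runs through $1,\dots,N$ as $\boldsymbol\beta$ varies.

Suppose that $\kappa$ is transcendental, and let $\ell_1<\dots<\ell_\rho$ be the primes up to $N$. The count in Example 2.2 gives $\rho\ge N/(2n)$. Over $\mathbb Q(\kappa)$, the number $\kappa^{1/\ell_i}$ has degree $\ell_i$. The preceding roots generate an extension of degree $\ell_1\cdots\ell_{i-1}$, which $\ell_i$ does not divide. So these roots form a tower over $\mathbb Q(\kappa)$, and (13) holds for $P(\Phi_\kappa)$ with this $\rho$.

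For fixed $r$, the condition $\operatorname{vxc}(P(\Phi_\kappa))\le r$ is a first-order statement about $\kappa$ over the reals, since the lifts can be taken in at most $r$ variables. By the Tarski–Seidenberg theorem [24], the set of $\kappa\in(1,2]$ for which this bound (13) fails is a finite union of points and intervals. It contains no transcendental number, so it is finite.

Choose $\kappa=\theta^{N!}\le2$ outside this finite set, with $\theta>1$ rational. Then every $\kappa^{1/\ell}$ with $\ell\le N$ is rational, and hence so is every vertex of $P(\Phi_\kappa)$.

(iii) The boundary of $C$ is a finite union of points and real analytic arcs [24], and one arc $\Gamma$ is not straight. It lies in the zero set of a polynomial $\Psi$ that is irreducible over $\mathbb C$ and has degree $D\ge2$. Choose affine coordinates so that the origin is interior to $C$, $\Psi(\mathbf 0)\ne0$, and the positive first axis meets $\Gamma$. This changes $\operatorname{cone}(C)$ by a linear isomorphism. The gauge $\gamma_C$ is then finite and convex, and $\gamma_C(\mathbf e)\le\lambda$ holds exactly when $(\lambda,\mathbf e)\in\operatorname{cone}(C)$.

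Rays from the origin cross $\Gamma$ transversally, so $\chi(X):=\gamma_C(1,X)$ is analytic near $X=0$. It is a root in $Z$ of the polynomial

$$
Z^D\Psi(1/Z,\,X/Z).
$$

This polynomial describes the projective closure of $\{\Psi=0\}$ in another affine chart, so it is irreducible. Its degree in $Z$ is $D$, since $\Psi(\mathbf 0)\ne0$. Hence $\mathbb C(X,\chi)$ is a proper finite extension of $\mathbb C(X)$. As the complex plane is simply connected, this extension has a nonempty finite set $\mathcal B\subset\mathbb C$ of branch points. Let $b\in\mathcal B$ have least real part.

For small $\varepsilon>0$, the functions $\chi_k(X):=\chi(X+\varepsilon k/N)$, $0\le k<N$, are analytic on a common interval $J$. The finite branch points of $\mathbb C(X,\chi_k)$ form the set $\mathcal B-\varepsilon k/N$. Thus $b-\varepsilon k/N$ is a branch point for $\chi_k$, but not for any $\chi_j$ with $j<k$. A compositum of extensions unramified over a point is unramified over that point. It follows that

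$$
\chi_k\notin\mathbb C(X,\chi_0,\dots,\chi_{k-1}).
$$

Consequently, if $A,B$ are rational polynomials with $B(\chi_0,\dots,\chi_{k-1})\not\equiv0$, then

$$
B(\chi_0,\dots,\chi_{k-1})\,\chi_k-A(\chi_0,\dots,\chi_{k-1})
$$

is a nonzero analytic function on $J$. There are countably many such functions, each with countably many zeros. For $\kappa\in J$ outside all these zero sets, $\chi_0(\kappa),\dots,\chi_{N-1}(\kappa)$ form a tower over $\mathbb Q$. These are the values at the points $(1,\boldsymbol\beta)$ of the admissible function

$$
\Phi(u,\mathbf w):=\gamma_C\Big(u,\ \kappa u+\varepsilon\sum_{j=1}^n2^{-j}w_j\Big).
$$

Proposition 3.6 applies with $\rho=N$. □

Semidefinite lifts meet the same obstacle when a transcendental constraint is allowed. The *exponential cone* $\mathcal K_{\exp}$ is the closure of $\{(a,b,\zeta):b>0,\ b\exp(a/b)\le\zeta\}$.

**Theorem 3.8.** For every $n\ge2$, there is a polygon that is a projection of a set given by $4n+9$ linear inequalities, one $2\times2$ block and one exponential cone constraint, all with rational coefficients, and whose semidefinite lifts all have size $\Omega\big((2^n/n)^{1/4}\big)$.

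*Proof.* Let $\Phi(u,\mathbf w)$ be the least $\zeta$ for which some $y$ satisfies

$$
(-y,u,\zeta)\in\mathcal K_{\exp},\qquad\begin{bmatrix}u&y\\y&v\end{bmatrix}\succeq0,
$$

and $+\infty$ if there is none. This function is convex and positively homogeneous, vanishes at the origin, and equals $u\exp(-\sqrt{v/u})$ for $u,v>0$. It is therefore admissible. By the proof of Proposition 3.6, $P(\Phi)$ has vertices whose heights differ from $\exp(-\sqrt{R_{\boldsymbol\beta}})$ by rational numbers.

The Lindemann–Weierstrass theorem [25] states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. By Example 2.2, $\rho_n$ of these heights are therefore algebraically independent.

Suppose that $P(\Phi)$ has a semidefinite lift of size $r$, and put $D=r(r+1)/2$. The affine section and the affine map are specified by at most $(D+1)(D+2)$ real numbers. The vertices of $P(\Phi)$ form a finite set that is first-order definable from these numbers. By the Tarski–Seidenberg theorem, their coordinates are algebraic over the field these numbers generate. Comparing transcendence degrees gives $(D+1)(D+2)\ge\rho_n$, and (5) completes the proof. □

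**Remark 3.9.** Theorem 3.4 concerns methods that serve every direction, as the chain rule for LD-derivatives requires. It gives no lower bound for producing one freely chosen generalized derivative element, which could simply be stored. Nor do the results obstruct approximation: a three-dimensional second-order cone can be approximated to relative accuracy $\varepsilon$ by a linear lift with $O(\log(1/\varepsilon))$ inequalities [19].

**Remark 3.10.** At a rational point, $\varphi_n^2$ is a rational number computable in polynomial time. Corollary 3.5(iii) therefore answers the question in [13, 14] when efficient evaluation may use a square root, or means evaluation to any requested number of digits. It does not settle the version restricted to rational arithmetic.

## 4. Conclusions

Under MFCQ and GSSOSC, constant rank in the theorem of Ralph and Dempe cannot be replaced by piecewise differentiability of the solution if the auxiliary LPs and QPs are to remain small. The NLP (9) has only two nonlinear constraints and a $PC^1$ solution near the origin. Yet every exact QP scheme for its directional derivatives there, and every reformulation that restores all three regularity conditions, has exponential size.

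The cause is that one curved constraint can produce exponentially many independent algebraic numbers, while a small collection of LPs and QPs cannot. For polygons, this gives exponential gaps between linear and second-order cone lifts, and between semidefinite lifts and lifts that also use an exponential cone.

Two questions are left open. The rational polygons of Theorem 3.7(ii) have very long coordinates, and the argument gives no separation for 0/1 polytopes or for rational polytopes of polynomial bit length. It also gives no lower bound on real-weight networks for the solution maps of strictly convex QPs with rational data, since all slopes of those maps are rational.
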